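# An exponential lower bound for preconditioned Riemannian gradient flow on the ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian preconditioning on the generalized Stiefel manifold replaces the metric defined by the constraint matrix $B$ with one defined by a cheaper matrix $M$. Its usual justification is a bound on the condition number of the Riemannian Hessian at the optimum. We show that this local bound does not extend to a polynomial bound on the convergence time from a random start, even for one column, a constant preconditioner and a quadratic objective. For every $\epsilon_0>0$ and all large even $d$, we construct a $d$-dimensional generalized eigenvalue problem with relative gap at least $d^{-\epsilon_0}$, and a preconditioner with $\kappa(B,M)\le d^{\epsilon_0}$. From a uniformly random start, with probability tending to one, the preconditioned gradient flow stays below the second eigenvalue for time $\exp(d^c)$, where $c=c(\epsilon_0)>0$. With the standard metric, time $O(d^{\epsilon_0}\log d)$ suffices. The instances are finely tuned, and the bound concerns the flow and gradient iterations with sufficiently small steps.

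## 1 Introduction

We study the computation of the dominant generalized eigenvector of a symmetric-definite pencil $(A,B)$, written as
$$\max\ \tfrac12x^TAx\quad\text{s.t.}\quad x^TBx=1 .$$
The constraint set is an ellipsoid, the generalized Stiefel manifold with one column. Shustin and Avron [1] developed Riemannian optimization on such manifolds with the metric $\xi^TM\xi$, where the symmetric positive definite (SPD) matrix $M$ acts as a preconditioner. Their analysis shows that using $M$ instead of $B$ multiplies the condition number of the Hessian at the optimum by at most $\kappa(B,M)$ [1, Section 3.5 and Lemma 4.4].

This describes the final phase of convergence. For $M=B$ the whole trajectory is understood, because the gradient flow is a continuous power method. From a random start it needs time proportional to the inverse gap, up to a logarithmic factor. One might therefore expect a general $M$ to cost a factor polynomial in $\kappa(B,M)$, or at worst polynomial in $\kappa(B,M)$ and the dimension.

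We show that this is false. The preconditioned flow can need time $\exp(d^c)$ from a random start, although $\kappa(B,M)$ and the inverse gap are small powers of $d$ (Theorem 2.1). The delay is caused entirely by the choice of metric.

The construction rests on a feature of the preconditioned gradient of [1]. It has the form $M^{-1}(A-\theta B)x$, and the multiplier $\theta$ can drop sharply even while the objective increases. We arrange a chain of saddle points with such a drop between every two consecutive ones. The components of $x$ that lead to later saddles are tiny, so they obey linear equations driven by $\theta$. Each drop is tuned to cancel some of these components almost exactly. A long wait at a saddle makes the next drop nearly independent of the starting point. This permits a more accurate cancellation, and hence a longer wait.

### 1.1 Related Work

**Riemannian Preconditioning.** Choosing the metric as a preconditioner was studied systematically by Mishra and Sepulchre [2]. Gao, Peng and Yuan [3] improved the condition numbers for canonical correlation analysis (CCA) with two-sided metrics. Like that of [1], their rate analysis is local. General global rates for first-order methods [4] bound the time to reach a small gradient, which may happen at a saddle.

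**Convergence of Gradient Eigensolvers.** Without preconditioning, steepest descent converges from a random start, with quantitative rates [5]. The classical theory of preconditioned inverse iteration gives convergence to the extreme eigenvector once the Rayleigh quotient has passed the second eigenvalue [6]. Alimisis, Kressner, Shao and Vandereycken [7] replaced this requirement by an angle condition, for a variant of that method. Those methods use the Rayleigh quotient as multiplier, and our theorem makes no claim about them.

**Escape from Saddle Points.** Gradient descent with small steps avoids strict saddles almost surely [8]. The closest lower bound is due to Du et al. [9], who showed that escape can take exponential time. We take from them the idea of a chain of saddles with geometrically growing waiting times. Their objective is pieced together so that each future escape direction remains stable until it is needed. That mechanism is unavailable for an eigenvalue problem, where the dominant eigenvector is an ascent direction at every saddle. Our cancellations are instead related to the inclination flips of heteroclinic bifurcation theory [10].

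## 2 Preliminaries

### 2.1 Notation and Basic Definitions

We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|y\|_B^2=y^TBy$. We describe a pencil by $H(\theta)=A-\theta B$. Given a function $\theta(t)$, the *propagator* of the pencil is the solution operator of $\dot y=H(\theta(t))y$.

The Kronecker sum of two pencils is $H_1\otimes I+I\otimes H_2$. Its propagator is the tensor product of the two propagators. For a $3\times3$ pencil $\mathcal F$, we write $\operatorname{Sym}^N\mathcal F$ for the Kronecker sum of $N$ copies, restricted to symmetric tensors. It has dimension $\binom{N+2}{2}$, and its propagator has norm $\|\Phi_{\mathcal F}\|^N$. The state of a direct sum of identical pencils is written as a matrix with one column per copy.

### 2.2 The Preconditioned Gradient Flow

For the constant preconditioner $M$, the Riemannian gradient of [1] gives the flow
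$$\dot x=M^{-1}(A-\theta B)x,\qquad \theta=\frac{x^TBM^{-1}Ax}{x^TBM^{-1}Bx}.\tag{2.1}$$
Let $\rho=x^TAx$. Adding a multiple of $B$ to $A$ does not change the flow, and scaling $A$ or $M$ rescales time. We fix the time scale by requiring
$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d=0,\qquad M\preceq B\preceq\kappa M,\tag{2.2}$$
where the $\lambda_i$ are the generalized eigenvalues. Put $\gamma=\lambda_1-\lambda_2$.

The Hessian at the optimum has eigenvalues in $[-\kappa,-\gamma]$. For $M=B$ the solution is proportional to $\exp(tB^{-1}A)x(0)$, so with high probability a random start reaches $\rho>\lambda_2$ in time $O(\gamma^{-1}\log(d/\gamma))$.

**Theorem 2.1.** *For every $\epsilon_0>0$ there is $c>0$ with the following property. For every sufficiently large even $d$ and every SPD $B\in\mathbb R^{d\times d}$, there are a symmetric $A$ and an SPD $M$ satisfying (2.2), with $\kappa\le d^{\epsilon_0}$ and $\gamma\ge d^{-\epsilon_0}$, such that the following holds. If $B^{1/2}x(0)$ is uniform on the unit sphere, then with probability $1-o(1)$ as $d\to\infty$, the solution of (2.1) satisfies*
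$$\rho(x(t))\le\lambda_2-\gamma\qquad\text{for all }0\le t\le\exp(d^c).$$

The statement is invariant under congruence. We therefore construct the instance with $M=I$, call the state $y$, and impose (2.2) at the end.

### 2.3 Elementary Estimates and Parameters

Since $\dot y=H(\theta)y$ is orthogonal to $By$, we have, for every real $\lambda$,
$$\dot\rho=2|\dot y|^2,\qquad \theta-\rho=-y^T\dot y,\qquad |\theta-\lambda|\le\frac{|H(\lambda)y|}{|By|}.\tag{2.3}$$
For two solutions on the ellipsoid, $z=y-\bar y$ satisfies $z^TBy=-z^TB\bar y=\frac12z^TBz$. Hence
$$\tfrac12\tfrac{d}{dt}|z|^2=z^TH\big(\tfrac{\theta+\bar\theta}2\big)z.\tag{2.4}$$

We also use the Dyson expansion of the propagator of $H^0(t)+V(t)$ in powers of $V$. If $H^0$ is symmetric and $\|V\|\le g$ on an interval of length $t\le1/g$, the terms of order at least $k$ have total norm at most
$$3(gt)^k\exp\int\lambda_{\max}(H^0).\tag{2.5}$$

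Let $m$ be a large integer, and set
$$\eta=m^{-30},\quad \delta=e^{-m^{C_1}},\quad \varepsilon=e^{-m^{C_2}},\quad K=m^{C_3},\quad Q=m^{C_4},\quad N=Q^2,$$
$$T_j=m^{C_5}Q^{j-1},\qquad L_j=T_j/\sqrt Q .$$
The absolute integer constants $C_1,\dots,C_5$ are chosen in this order, each large in terms of the preceding ones. We use three generic symbols for positive quantities, whose values may change between occurrences:

- $C$ is an absolute constant.
- $P$ is at most a power of $m$ whose exponent does not depend on $C_1,\dots,C_5$.
- $\hat P$ is at most a power of $m$ whose exponent does not depend on $C_5$.

All times considered are below $e^{m^2}$. Thus a factor $e^P$ absorbs any such time and any fixed power of $m$. Note that $e^P\delta=o(1)$, $\hat P=o(L_1)$ and $PL_j=o(T_j)$.

## 3 Components of the Hard Instance

The instance is a direct sum of blocks. Each block other than the first combines a *driver*, which produces a drop of $\theta$ when the block takes over, with a *filter*, which responds to drops produced by earlier blocks.

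### 3.1 Filters

Put $\iota=1/(2m+4)$. For $1\le k\le m+1$, define
$$D_k=2-2k\iota,\qquad c_k=-D_k+\iota,\qquad \vartheta_k(t)=\frac{2D_kw}{1+w^2}\quad\text{where } w+\frac{w^3}3=t .$$
Let $|\sigma-1|\le m^{-7}$ and $K^2\le W\le e^{m^2}$. A continuous function $\theta$ on $[-W,W]$ is a *$(k,\sigma)$-dip* if $|\theta(t)-\vartheta_k(\sigma t)|\le\sqrt\eta$ for $|t|\le400$, and $\theta\ge-1/2$ elsewhere.

For $1\le l\le m+1$, the filter $\mathcal F_l$ is the $3\times3$ pencil
$$H(\theta)=\begin{pmatrix}0&g_lh_l^T\\ g_lh_l&K(c_l-\theta)I_2+F_l(\theta)\end{pmatrix},\qquad
F_l(\theta)=\begin{pmatrix}0&m^{-5}(\theta-c_l)\\ m^{-5}(\theta-c_l)&-m^3\end{pmatrix}.$$
Here $h_l=(m^{-11}s_l^*,1)^T$, and the numbers $s_l^*=O(1)$ and $0<g_l\le\varepsilon^2$ are chosen below. The $B$-part of this pencil is positive semidefinite, with norm $O(K)$.

Let $e$ be the first coordinate vector. We call $\mathcal F_l$ *quiet* when $\theta\ge c_l+\iota/2$. Its lower right block is then at most $-K\iota/3$. All filters are quiet when $\theta\ge-1/2$. By (2.5), on a quiet interval of length $t$ the propagator is
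$$\operatorname{diag}\big(1,O(e^{-t})\big)+O(e^Pg_l).\tag{3.1}$$

The next lemma shows that the speed of a dip of type $l$ controls the sign of the response of $\mathcal F_l$.

**Lemma 3.1.** *The numbers $s_l^*,g_l$ can be chosen so that the following holds. Let $\Phi$ be the propagator of $\mathcal F_l$ over a $(k,\sigma)$-dip, and let $E=e^T\Phi e$.*

1. *If $k\ne l$, then $1/2\le|E|\le e^{CK}$.*
2. *If $k=l$, then $E<0$ for $\sigma=1-m^{-7}$, and $E>1/2$ for $\sigma=1+m^{-7}$.*
3. *If $|E|\ge e^{-W/2}$, then $\Phi=E\,(ee^T+O(\varepsilon))$.*

*Proof.* On every subinterval the propagator has norm at most $e^{CK}$. If $k>l$, the filter is quiet throughout and $E=1+o(1)$.

For $k\le l$, the set $\{\vartheta_k<c_l\}$ is an interval $(t_-,t_+)\subset[-22,0]$. Its endpoints correspond to $w_-$ and $1/w_-$, where $1+m^{-1/2}/C\le|w_-|\le4$. Let $s_k^\pm=|\vartheta_k'(t_\pm)|$. From $\vartheta_k'=2D_k(1-w^2)/(1+w^2)^3$ we get
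$$s_k^-\ge m^{-1/2}/C,\qquad s_k^+=w_-^4s_k^- .$$
Thus $s_l^+-s_l^-\ge1/(Cm)$. Choose $s_l^*\in(s_l^-,s_l^+)$ at distance at least $1/(Cm^2)$ from all $s_k^\pm$, $k\le l$. Set
$$\mathcal A_l=\int(c_l-\vartheta_l)_+\asymp m^{-3/2},\qquad g_l=e^{-K\mathcal A_l/2}.$$

Write $\mathcal A(s,t)=\int_s^t(c_l-\theta)$ and $\mathcal A_+=\int(c_l-\theta)_+$. Let $\Psi$ be the propagator of $F_l$. By (2.5),
$$E=1+g_l^2\iint_{s<t}e^{K\mathcal A(s,t)}\,h_l^T\Psi(t,s)h_l\,ds\,dt+O(e^Pg_l^3e^{K\mathcal A_+}).\tag{3.2}$$

Consider the box $|s-t_-|,|t-t_+|\le m^{-6}$. Expanding $\Psi$ in the off-diagonal entries of $F_l$ gives, in this box, $\Psi_{11}=1+O(m^{-10})$ and
$$\Psi_{12}=m^{-5}\int_s^te^{-m^3(t'-s)}(\theta(t')-c_l)\,dt'+O(m^{-15})=m^{-11}\big(-s_k^-+O(m^{-3})\big).$$
Likewise $\Psi_{21}=m^{-11}(-s_k^++O(m^{-3}))$. Also $\det\Psi=e^{-m^3(t-s)}\le e^{-m^2}$. For $h=(h_1,1)^T$ we have
$$\Psi_{11}\,h^T\Psi h=(h_1\Psi_{11}+\Psi_{12})(h_1\Psi_{11}+\Psi_{21})+\det\Psi .$$
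Hence, throughout the box, $h_l^T\Psi h_l$ has magnitude at least $1/P$ and the sign of $(s_l^*-s_k^-)(s_l^*-s_k^+)$.

Outside the box, the lower bound on the slopes gives $\max(\mathcal A,0)\le\mathcal A_+-m^{-13}$, and the integrand in (3.2) is at most $Ce^{K\max(\mathcal A,0)}$ in magnitude. Inside it, $\mathcal A\ge\mathcal A_+-Cm^{-15}$ on a square of side $m^{-15}$. Therefore
$$E=1\pm\exp\big(K(\mathcal A_+-\mathcal A_l+O(m^{-14}))\big),$$
with the minus sign when $k=l$. For $k<l$ we have $\mathcal A_+-\mathcal A_l\ge m^{-3/2}/C$. For $k=l$ we have $\mathcal A_+=\mathcal A_l/\sigma+O(m^{-15})$. This proves the first two claims.

Let $U$ be the propagator over either of the two outer quiet intervals. By (3.1), $U=ee^T+O(\varepsilon)$. Its second exterior power has norm at most $e^{-(W-400)}$, since the two largest eigenvalues of $H(\theta)$ sum to at most $-1$. The entries of $U-Uee^TU/U_{11}$ are $2\times2$ minors divided by $U_{11}$, so they are $O(e^{-W})$. Multiplying the three propagators gives
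$$\Phi=E\,uv^T+O(e^{CK-W}),$$
where $u,v=e+O(\varepsilon)$ have first coordinate $1$. The third claim follows. ∎

### 3.2 Blocks

List the pairs $(j,i)$ with $1\le j\le m$ and $1\le i\le m+1-j$ lexicographically, and identify them with $\alpha=1,\dots,n$. Add a last index $n+1=(m+1,1)$. Put $\ell_\alpha=6\alpha\eta$. Block $(j,i)$ will carry the filter $\mathcal F_j$ and produce a dip of type $k=j+i$.

The driver $\mathcal D_\alpha$ acts on $(\chi,\zeta,\psi)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Its diagonal blocks are as follows.

- The *timer* $\chi$ has $H(\theta)=b_\alpha(\ell_\alpha-3\eta-\theta)$, with $b_\alpha=1/(3\eta^2i^2)$.
- The *ellipse* $\zeta$ has, with $\omega=2D_k/\eta$,
$$B_\zeta=\frac{\sigma}{2D_k}\begin{pmatrix}\omega^{-2}&0\\0&1\end{pmatrix},\qquad A_\zeta=B_\zeta^{1/2}\begin{pmatrix}\ell_\alpha-\eta&\eta\\ \eta&\ell_\alpha-\eta\end{pmatrix}B_\zeta^{1/2}.$$
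- The *reserve* $\psi$ has $H(\theta)=-b_\alpha'(1+\theta)$, with $b'_\alpha=\eta^4$ if $j=1$ and $b'_\alpha=\eta^3$ otherwise.

The only other entries are the symmetric couplings $A_{\chi\psi}=\varepsilon$ and $A_{\zeta\chi}=\varepsilon a$, where $a\in\mathbb R^2$ is a unit vector. We choose $a$ and $\sigma$ in Lemma 3.3. For the last index take $k=m+1$, $\sigma=1$ and any $a$.

Block $\alpha\ge1$ is the Kronecker sum of $\mathcal D_\alpha$ and $\operatorname{Sym}^N\mathcal F_j$. Block $0$ is
$$A_0=-\eta^{-2}\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad B_0=\eta^{-3}\begin{pmatrix}b_0&0\\0&1\end{pmatrix},\qquad b_0=\eta^{16}/T_1^2 .$$

Setting the couplings $\varepsilon$ and $g_j$ to zero changes $A$ by $O(e^P\varepsilon)$. Inspection of these *uncoupled* blocks gives the following facts.

**(B1)** The largest generalized eigenvalue $\mu_\alpha=\ell_\alpha+O(e^P\varepsilon)$ of block $\alpha$ is simple. For $\alpha\ge1$ the next one is $\ell_\alpha-2\eta+O(e^P\varepsilon)$. The $B$-unit eigenvector $v_\alpha$ of $\mu_\alpha$ has $|v_\alpha|,|Bv_\alpha|\le P$. On any direct sum of copies of blocks $0,\dots,\alpha$, the kernel of $-H(\mu_\alpha)$ is the span $\mathcal V_\alpha$ of the copies of $v_\alpha$. Its other eigenvalues are at least $1/P$.

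**(B2)** On block $\alpha\ge1$, the top eigenvalue of $H(\mu_{\alpha-1})$ is $\nu_\alpha=1/(\eta i^2)+o(1)$, and the others are at most $1$. Let $u_\alpha$ be its $B$-unit eigenvector with positive timer coordinate.

**(B3)** On blocks $\alpha\ge1$ we have $B\succeq\eta^4I$. Together with the form of $A_0$, this shows that $\rho\ge-1$ implies $|y|\le P$ and $|By|\ge1/P$. By (2.3), from then on
$$(\theta-\rho)^2\le P\dot\rho,\qquad \int\big(|\theta-\rho|-\eta/4\big)_+\,dt\le P.\tag{3.3}$$

While the later blocks are small, the flow relaxes to a saddle, with an error quadratic in their size.

**Lemma 3.2.** *Split a solution as $y=(y^-,y^+)$, where $y^-$ consists of blocks $0,\dots,\alpha$, and let $\Delta=\operatorname{dist}(y^-,\mathcal V_\alpha)$. If $\Delta(s)\le\sqrt\delta$ and $|y^+|\le r\le\sqrt\delta$ on $[s,t]$, then*
$$\Delta(t)+|\theta(t)-\mu_\alpha|\le e^P\big(\Delta(s)e^{-(t-s)/P}+r^2\big).$$

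*Proof.* We argue while $\Delta\le\delta^{1/4}$; the conclusion shows that this persists. Put $S=-H(\mu_\alpha)$ and $\mathcal E=(y^-)^TSy^-$, so that $\Delta^2/P\le\mathcal E\le e^P\Delta^2$. The formula for $\theta$ gives
$$\theta-\mu_\alpha=-\frac{(By^-)^TSy^-}{|By^-|^2}+O(e^Pr^2).$$
If $\Pi$ projects orthogonally onto $(By^-)^\perp$, it follows that
$$\dot{\mathcal E}\le-2|\Pi Sy^-|^2+e^Pr^2\sqrt{\mathcal E}.$$
Let $v$ be the point of $\mathcal V_\alpha$ nearest to $y^-$. Subtract a multiple of $v$ from $y^-$ to obtain $z\perp By^-$. By (B1), $|z|\le P\Delta$. Since $\mathcal E=z^T\Pi Sy^-$, we get $|\Pi Sy^-|^2\ge\mathcal E/P$. Gronwall's inequality for $\sqrt{\mathcal E}$ completes the proof. ∎

### 3.3 Transitions Between Consecutive Blocks

For $\alpha=(j,i)\le n$, put
$$W_\alpha=\tfrac12\eta i^2L_j,\qquad 
E_\alpha=\begin{cases}\exp(-\eta^{-1}T_{j+1}/N),&i=1,\\ \exp(-\eta^{-2}T_{j+1}/N),&i>1.\end{cases}$$
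Note that $\log(1/E_\alpha)=o(W_\alpha)$. We fix the drivers one after another by the following lemma, which is proved in Appendix A.

**Lemma 3.3.** *Let block $\alpha-1$ be given, and put $r=e^{-L_j}$ and $k=j+i$. Consider the solution $\bar y_\alpha$ on one copy of each of blocks $\alpha-1$ and $\alpha$ that starts at $\sqrt{1-r^2}\,v_{\alpha-1}+ru_\alpha$. Let $\bar\theta_\alpha$ be its multiplier. The parameters $a,\sigma$ and the origin of time can be chosen so that the following hold up to time $W_\alpha$.*

1. *The solution starts at time $-(2+o(1))W_\alpha$. It is within $e^P\delta$ of $v_{\alpha-1}$ for $t\le-\hat P$, and within $e^P\delta$ of $\pm v_\alpha$ for $t\ge\hat P$.*
2. *The filters $\mathcal F_1,\dots,\mathcal F_j$ are quiet and $|\bar\theta_\alpha|\le3$. Moreover, $|\bar\theta_\alpha(t)-\vartheta_k(\sigma t)|\le\sqrt\eta/2$ for $|t|\le400$, and $\bar\theta_\alpha\ge-0.45$ elsewhere.*
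3. *The response $E$ of $\mathcal F_k$ to $\bar\theta_\alpha$ on $[-W_\alpha,W_\alpha]$ equals $E_\alpha$.*

## 4 The Flow from a Random Start

Take $m=\lfloor d^c\rfloor$, with $c$ so small that every fixed power of $m$ used below is at most $d^{\min(\epsilon_0,1/10)}$. Each block $\alpha\ge1$ has dimension $d_0=4\binom{N+2}2$. The instance consists of $d_0$ copies of each of blocks $1,\dots,n$, one copy of block $n+1$, and enough copies of block $0$ to reach dimension $d$.

Let $Y_\alpha$ be the state of block $\alpha$, and let $U,V$ be the two rows of $\eta^{-3/2}Y_0$. With probability $1-o(1)$ the initial state has these properties:

- $b_0|U|^2$ and $|V|^2$ lie in $[0.49,0.51]$, and $|U\cdot V|\le1$.
- The other blocks have total squared $B$-norm at most $d^{-1/2}$.
- The singular values of $Y_1,\dots,Y_n$ lie in $[e^{-P},e^P]$.

Indeed, $B^{1/2}y(0)$ is a normalized Gaussian vector. The first two properties follow from Chebyshev's and Markov's inequalities. For the third, considering the distance of each column from the span of the others shows that a $d_0\times d_0$ Gaussian matrix has $\Pr(\sigma_{\min}\le t)\le d_0^{3/2}t$.

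The rest of the argument is deterministic.

### 4.1 The Initial Phase

Block $0$ first drives $\theta$ far above the spectrum, which makes all other blocks exponentially small. Put $s_0=3\log(1/\varepsilon)$ and $\Lambda=\int_0^1\theta\,dt$.

**Lemma 4.1.** *We have $\theta\ge-C\eta$ on $[0,s_0]$, $|\theta|\le1$ on $[1,s_0]$, and $\eta^5\Lambda\asymp T_1$. The state $y(s_0)$ is within $\delta$ of $\mathcal V_0$.*

*Proof.* Use the time $t'=t/\eta^2$ and put $\Theta=\theta/\eta$. While the other blocks have at most twice their initial norm,
$$U'=V-(1+b_0\Theta)U,\qquad V'=U-(1+\Theta)V,\qquad 
\Theta=\frac{(U-V)\cdot(V-b_0U)}{b_0^2|U|^2+|V|^2}+o(1).$$
While $|V|\ge1/2$, we have $|\Theta|\le C(1+|U|)$, and hence $|U|\le|U(0)|e^{-t'/2}+2$. The constraint then keeps $|V|>1/2$. This gives $\Lambda\le C\eta^3b_0^{-1/2}$, and $|\theta|\le1$ for $t\ge1$.

Next,
$$(U\cdot V)'=|U|^2+|V|^2-\big(2+(1+b_0)\Theta\big)\,U\cdot V .$$
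So $U\cdot V$ stays at least $-1$, is positive after $t'=O(b_0)$, and remains positive. Consequently $\Theta\ge-C$.

For $t'\le1$, the component of $U$ along $U(0)$ is at least $b_0^{-1/2}/C$. Project the equation for $V$ onto this direction and use $|V|\le1$. This gives $\int_0^1|1+\Theta|\,dt'\ge b_0^{-1/2}/C$. Hence $\Lambda\asymp\eta^3b_0^{-1/2}=\eta^{-5}T_1$.

On the other blocks, $\lambda_{\max}H(\theta)\le Cm^2/\eta-\eta^4\theta_+$. They therefore grow by a factor at most $1+o(1)$ up to $t=\eta^2$. They have norm at most $e^{-T_1}$ on $[\eta^2,s_0]$. This justifies the standing assumption, and on the latter interval it reduces the error in $\Theta$ to $O(e^{-T_1})$.

Finally, $U\cdot V\ge0$ implies $|U-V|'\le-|U-V|+O(e^{-T_1})$ on that interval. This proves the last claim. ∎

### 4.2 The Amplitudes of the Later Blocks

Call the solution *regular up to time $t\ge s_0$, with $\alpha-1$ transitions*, if the following hold:

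- There are disjoint windows $[\tau_\beta-W_\beta,\tau_\beta+W_\beta]\subset[s_0,t]$, for $1\le\beta<\alpha$. On the window of $\beta=(j,i)$, we have $|\theta(\tau_\beta+\cdot)-\bar\theta_\beta|\le e^{-L_j/3}$.
- On the rest of $[0,t]$ we have $\theta\ge-1/2$.
- $\rho(t)\le\ell_{\alpha-1}+\eta/2$.

**Lemma 4.2.** *In this situation, for $\alpha\le\beta=(j',i')\le n$,*
$$\log|Y_\beta(t)|=-b'_\beta\Lambda+N\sum\log E_{\beta'}+b_\beta\int_1^t(\ell_\beta-3\eta-\theta)+O(\hat P),\tag{4.1}$$
*where the sum is over the transitions $\beta'<\alpha$ whose dip has type $j'$. Moreover, $|u_\beta^TY_\beta(t)|\ge e^{-\hat P}|Y_\beta(t)|$. For $\beta=n+1$, (4.1) holds as an upper bound.*

*Proof.* We treat the filter and the driver separately.

On a window of type $j'$, Duhamel's formula and Lemma 3.3 show that the response of $\mathcal F_{j'}$ is $E_{\beta'}(1+o(1))$. On the other windows $\log|E|=O(K)$. By Lemma 3.1 and (3.1), the filter's propagator over $[0,t]$ is the product of these responses times $ee^T+O(e^P\varepsilon)$.

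For the driver, let $\mathcal N=\exp\int_0^t\lambda_{\max}(H^0)$, where $H^0$ is the uncoupled driver. On $[0,1]$ this eigenvalue is $-b'_\beta\theta+O(P)$, because $b'_\beta$ is the smallest eigenvalue of the $B$-part. Afterwards it equals the timer's rate whenever $\theta\le\ell_{\beta-1}+2\eta$. By (3.3), the remaining times contribute $O(P)$. Thus
$$\log\mathcal N=-b'_\beta\Lambda+b_\beta\int_1^t(\ell_\beta-3\eta-\theta)+O(P).$$
The driver's propagator has norm at most $3\mathcal N$.

Apply this propagator to the reserve coordinate vector, and expand in $\varepsilon$. The zeroth-order term has norm at most $e^{P-t}\mathcal N\le e^P\varepsilon^3\mathcal N$. The first-order term points along the timer and is an integral of positive quantities. Its part over $[1,2]$ is at least $\varepsilon e^{-P}\mathcal N$. The remainder is at most $e^P\varepsilon^2\mathcal N$. So this column of the propagator has norm at least $e^{-\hat P}\mathcal N$ and is nearly parallel to the timer axis.

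Both claims follow by taking tensor products and using the bounds on the singular values of $Y_\beta(0)$. ∎

### 4.3 Proof of Theorem 2.1

Put $\tilde T_1=\eta^5\Lambda$, and $\tilde T_j=T_j$ for $j\ge2$. We construct times $\tau_\alpha$ by induction. Write $s_\alpha=\tau_\alpha+W_\alpha$. Let $\ell(t)$ be the step function that starts at $0$ and jumps to $\ell_\alpha$ at $\tau_\alpha$.

The induction hypothesis is that the solution is regular up to $s_\alpha$ with $\alpha$ transitions, that $y(s_\alpha)$ is within $\sqrt\delta$ of $\mathcal V_\alpha$, and that every $\beta=(j,i)\le\alpha$ satisfies
$$\int_{s_{\beta-1}}^{s_\beta}|\theta-\ell(t)|\,dt\le L_j,\qquad 
\Big|\tau_{(j,i)}+2\sum_{h<i}\tau_{(j,h)}-i^2\tilde T_j\Big|\le Q^{-1/4}T_j.\tag{4.2}$$
The second inequality controls the sum of two consecutive partial sums of the $\tau_{(j,h)}$. The errors therefore accumulate only linearly:
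$$\tau_{(j,i)}=i\tilde T_j+O(mQ^{-1/4}T_j).\tag{4.3}$$

Lemma 4.1 gives the case $\alpha=0$. Assume the hypothesis for $\alpha-1$, write $\alpha=(j,i)$, and put $r=e^{-L_j}$.

**Which block emerges next.** Let $t^*$ be the first time after $s_{\alpha-1}$ at which some block $\beta\ge\alpha$ has $B$-norm at least $r$, capped at $(i+0.1)\tilde T_j$. Until then, Lemma 3.2 keeps $\theta$ and $\rho$ within $e^P\sqrt\delta$ of $\ell_{\alpha-1}$. Hence (4.1) applies.

For $j'>j$, the first two terms of (4.1) total at most $-\eta^{-2}\tilde T_j$, while the integral term is $O(m^3\eta^{-1}T_j)$. For $j'=j$, the first two terms total $-\eta^{-1}\tilde T_j+O(PT_j/Q)$. Using (4.2), we obtain, for $i'\ge i$,
$$\log|Y_{(j,i')}(t)|=\frac{(2i'-2i+1)t+2\sum_{h<i}\tau_{(j,h)}-i'^2\tilde T_j}{\eta i'^2}+O(PL_j).\tag{4.4}$$
By (4.3), the numerator equals
$$(2i'-2i+1)(t-i\tilde T_j)-(i'-i)^2\tilde T_j+o(T_j).$$
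It follows that $t^*=(i+o(1))\tilde T_j$ and that block $\alpha$ has $B$-norm $r$ at that time. All later blocks then have norm at most $e^{-T_j}$.

**The state at time $t^*$.** The wait has lasted at least $T_j/C\gg PL_j$. Lemma 3.2 therefore gives
$$\Delta+|\theta-\mu_{\alpha-1}|\le e^Pr^2\qquad\text{on }[t^*-3L_j,t^*].$$
By (2.5) and (B2), the propagator of block $\alpha$ over this interval is
$$e^{3\nu_\alpha L_j}\Big(\frac{u_\alpha u_\alpha^T}{|u_\alpha|^2}+O(e^Pr^2)\Big).$$
Together with the second claim of Lemma 4.2, this places $y(t^*)$ within $r^{3/2}$ of a state with
$$Y_{\alpha-1}=\sqrt{1-r^2}\,v_{\alpha-1}\omega_1^T,\qquad Y_\alpha=ru_\alpha\omega_2^T,$$
and all other blocks zero, for some unit vectors $\omega_1,\omega_2$. The solution from that state is a copy of $\bar y_\alpha$. Let $\tau_\alpha$ be the time corresponding to its time origin.

**Following the transition.** We argue on $[t^*,s_\alpha]$ while $|\theta-\bar\theta_\alpha|\le r^{1/3}$. The later blocks grow by at most $e^{PL_j+\hat P}$, so they remain below $r^2$. After normalization, the part of $y$ in blocks $0,\dots,\alpha$ thus solves the flow equation with error $O(e^Pr^4)$.

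Let $z$ be its difference from the copy of $\bar y_\alpha$. By (2.4),
$$\tfrac d{dt}|z|\le\big(\lambda_{\max}H(\bar\theta_\alpha)+e^P|z|\big)|z|+e^Pr^4,$$
where the eigenvalue is taken over blocks $0,\dots,\alpha$. By Lemma 3.3, this eigenvalue is at most $\nu_\alpha+o(1)$ before time $\tau_\alpha-\hat P$, at most $o(1)$ after time $\tau_\alpha+\hat P$, and at most $P$ in between. Its integral is therefore at most $(1+o(1))L_j$. Hence $|z|\le r^{0.4}$, and the assumption on $\theta$ persists up to $s_\alpha$.

Lemma 3.3 now gives regularity, closeness to $\mathcal V_\alpha$, and the first inequality in (4.2). The second follows from (4.4) with $i'=i$ and $t=t^*$, since $\tau_\alpha-t^*\le L_j$. This completes the induction.

**Conclusion.** At time $s_n\ge T_m/2$ we have $\rho\le\ell_n+\eta$, and $\rho$ is increasing. The two largest generalized eigenvalues of the instance are $\ell_n+6\eta+o(\eta)$ and $\ell_n+4\eta+o(\eta)$. Thus $\rho\le\lambda_2-(\lambda_1-\lambda_2)$ up to time $s_n$.

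The width of the spectrum, $\|B\|$ and $\|B^{-1}\|$ are bounded by fixed powers of $m$. Imposing (2.2) therefore gives $\kappa,\gamma^{-1}\le d^{\epsilon_0}$, and changes time by a factor polynomial in $m$. Since $T_m\ge m^m$, the rescaled time exceeds $\exp(d^c)$. ∎

### 4.4 Small Steps and Canonical Correlation Analysis

**Example 4.3 (Gradient iterations).** Fix an instance from Theorem 2.1 and a smooth retraction. As the constant step size $h$ tends to zero, Riemannian gradient ascent converges to the flow, uniformly over starting points and bounded time intervals. Hence, for all sufficiently small $h$, the first $\lfloor\exp(d^c)/h\rfloor$ iterates satisfy $\rho<\lambda_2$ with probability $1-o(1)$. The threshold on $h$ depends on the instance, and we do not claim that it is inverse polynomial.

**Example 4.4 (Top canonical correlation).** Take $\Sigma_{xx}=\Sigma_{yy}=B$ and $\Sigma_{xy}=A$. This is a valid covariance structure because $0\preceq A\preceq B$, and its canonical correlations are the $\lambda_i$. Use the metric defined by $M$ on both ellipsoids, and start both weight vectors at the same random point. They remain equal and follow (2.1), so the same delay occurs. By [1, Lemma 4.4], the Hessian at the optimum nevertheless has condition number at most $2d^{2\epsilon_0}$.

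## 5 Conclusions

The condition number at the optimum describes the final phase of preconditioned Riemannian optimization. We have shown that, for the gradient flow with a constant preconditioner, no polynomial in the dimension, the inverse gap and $\kappa(B,M)$ bounds the time needed to reach that phase from a random start.

The result is a worst-case statement. The exponent $c$ is small, and the construction tunes matrix entries very precisely. It remains open whether a similar delay can occur with line searches, or with conjugate gradient and trust-region methods.

## A Further Details on the Transitions

We prove Lemma 3.3. The mass passes from the old block to the timer, and then to the ellipse. We choose $a$ so that it arrives near the lower eigenvector of the ellipse, on the side from which the ascent produces a dip. The speed $\sigma$ then tunes the response.

Write $\lambda'=\ell_\alpha-3\eta$ for the timer's eigenvalue and $\lambda''=\ell_\alpha-2\eta$ for the lower eigenvalue of the ellipse. We argue while $c_j+\iota/2\le\theta\le3$. Each step below gives strictly better bounds, so this restriction persists.

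Both filters present are then quiet. The state of block $\alpha$ has the form $(\chi,\zeta,\psi)\otimes z^{\otimes N}$, with a unit vector $z=e+O(e^Pg_j)$, and similarly for the old block when $\alpha>1$. Thus the constraint, $\rho$ and $\theta$ agree with those of the uncoupled drivers up to $O(e^P\varepsilon)$. (Block $0$ counts as its own driver.) The vector $(\chi,\zeta,\psi)$ obeys the driver's equation with an additional scalar rate of size $O(\varepsilon)$.

Steps 1–3 hold for all $a$ and $\sigma$.

**Step 1: leaving the old saddle.** While block $\alpha$ has $B$-norm at most $\delta$, Lemma 3.2 gives $\Delta+|\theta-\mu_{\alpha-1}|\le e^P\delta^2$. By (2.5), the block grows along $u_\alpha$ at rate $\nu_\alpha$, with relative error $O(e^P\delta^2)$. It reaches norm $\delta$ after time $(2+o(1))W_\alpha$.

Temporarily call this moment $t=0$. From then on $\rho-\mu_{\alpha-1}\ge\eta\delta^2$. By (3.3), $|\psi|\le e^P\varepsilon$ throughout.

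Extend the linear evolution of block $\alpha$ to all times before the start, using $\theta=\mu_{\alpha-1}$. Let $\Psi$ be the propagator of the ellipse, including the scalar rate. Then
$$\zeta(t)=\varepsilon\,\Psi(t,0)J(t)a,\qquad J(t)=\int_{-\infty}^t\Psi(0,s)\chi(s)\,ds.\tag{A.1}$$
The integral converges because the timer grows faster than the ellipse.

**Step 2: the timer takes over.** Let $t_1=m^C\log(1/\delta)$, with $C$ a large absolute constant. On $[0,t_1]$,
$$|\zeta|\le\varepsilon e^{Pt_1}\le\sqrt\varepsilon,\qquad \chi\ge\delta e^{-Pt_1}\ge\sqrt\varepsilon .$$
Let $q$ be the state of the old driver, and let $S$ be its uncoupled matrix $-H(\ell_{\alpha-1})$. Then $0\preceq S\preceq2\eta^{-2}I$. The inequality $\rho\ge\mu_{\alpha-1}$ gives
$$q^TSq\le3\eta b_\alpha\chi^2+O(e^P\varepsilon).$$
Since $|By|\ge\max(b_\alpha\chi/2,1/P)$, (2.3) yields $|\theta-\ell_{\alpha-1}|\le Cm\sqrt\eta$.

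On the old block, convexity of the top eigenvalue in $\theta$ gives
$$\lambda_{\max}H(\theta)\le P(\mu_{\alpha-1}-\theta)_+-(\theta-\mu_{\alpha-1})_+/P$$
throughout the allowed range. By (3.3),
$$(\mu_{\alpha-1}-\theta)_+\le\frac{(\rho-\theta)^2}{4(\rho-\mu_{\alpha-1})}\le P\frac d{dt}\log(\rho-\mu_{\alpha-1}).$$
Its integral over $t\ge0$ is therefore at most $P\log(1/\delta)$. Since $\chi$ is bounded, the timer's equation gives
$$\int_0^{t_1}(\theta-\mu_{\alpha-1})\,dt\ge3\eta t_1-P\log(1/\delta).$$
Hence the old block has norm at most $\delta^2$ for all $t\ge t_1$.

**Step 3: the ellipse emerges.** Suppose $t\ge t_1$ and $\rho\le\lambda''$. The component of $\zeta$ along the upper eigenvector then has squared $B$-norm at most $b_\alpha\chi^2+e^P\delta^4$. By (2.3), $|\theta-\lambda''|\le C\eta$.

While also $|\zeta|\le\delta$, we have $\chi>0$ and $\theta=\lambda'+O(e^P\delta)$. So $\Psi$ expands every vector at rate at least $1/P$, and in particular $\|J(t)\|\le e^{Pt_1}$.

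We claim that $J(t)$ is invertible, with a uniform bound. Polarizing the determinant of $2\times2$ matrices gives
$$\det J(t)=\frac12\int_{-\infty}^t\int_{-\infty}^t\det\Psi(0,s)\,\operatorname{Tr}\Psi(s,s')\,\chi(s)\chi(s')\,ds\,ds'.$$
The ellipse's matrix $H(\theta)$ has a positive off-diagonal entry. Its forward propagators therefore have positive trace, and so do their inverses. The integrand is thus positive, and the square $[-1,0]^2$ gives $\det J(t)\ge e^{-P}\delta^2$.

By (A.1), it follows that
$$|\zeta(t)|\ge\varepsilon\exp\big(-Pt_1+(t-t_1)/P\big).$$
So $|\zeta|$ reaches $\delta$ by time $\hat P$, and then $\rho\ge\lambda'+\delta^2/P$.

The uncoupled driver has no generalized eigenvalue between $\lambda'$ and $\lambda''$. Expanding in its eigenvectors and using (2.3) and (B3), we get
$$\dot\rho\ge(\rho-\lambda')(\lambda''-\rho)/P-e^P\delta^4 .$$
Hence $\rho$ crosses $\lambda''-\delta^2$ transversally at a time $t_2\le\hat P$, and $\zeta(t_2)\ne0$.

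**Step 4: choosing the direction.** Let $\varphi$ be the polar angle of $B_\zeta^{1/2}\zeta$. The lower and upper eigenvectors are at $\varphi=-\pi/4$ and $\varphi=\pi/4$.

The angle $\varphi(t_2)$ is continuous in $(a,\sigma)$. Replacing $a$ by $-a$ replaces $\zeta$ by $-\zeta$. For each $\sigma$, the map $a\mapsto\varphi(t_2)$ is thus an odd map of the circle, and so has nonzero degree. Lift both angles to $\mathbb R$. On a sufficiently wide rectangle of parameters, $\varphi(t_2)+\pi/4-\delta$ then has opposite signs on two opposite sides.

We use a standard planar consequence of Browder's theorem [11]: if a continuous function on a rectangle has opposite signs on two opposite sides, its zero set contains a connected set meeting the other two sides. We obtain a connected set $\mathcal C$ of parameters, meeting both $\sigma=1-m^{-7}$ and $\sigma=1+m^{-7}$, on which $\varphi(t_2)=-\pi/4+\delta$.

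**Step 5: the dip.** Take $(a,\sigma)\in\mathcal C$. The values of $\rho$ and $\varphi$ at $t_2$ force $|\chi(t_2)|\le P\delta$. From then on $\rho\ge\lambda'+\eta/2$, so (3.3) gives $|\chi|\le e^P\delta$.

The old block, the timer and the reserve enter the uncoupled formula for $\theta$ quadratically. Therefore $\theta$ and $\dot\varphi$ agree, up to $O(e^P\delta^2)$, with their values for the ellipse alone. For the ellipse alone, substituting $w=\omega\tan\varphi$ in (2.1) gives
$$\dot w=\sigma\,\frac{1-w^4/\omega^4}{1+w^2},\qquad 
\theta=\ell_\alpha-\eta+(1+\omega^{-2})\frac{2D_kw}{1+w^2}.\tag{A.2}$$

On $|\varphi|\le\pi/4-\delta$, the unperturbed $\dot\varphi$ is at least $\delta/P$, which dominates the error. So $\varphi$ comes within $\delta$ of $\pi/4$ in time $\hat P$, and stays there.

Move the origin of time to the moment when $\varphi=0$. Since $\ell_\alpha=O(m^2\eta)$ and $\omega^{-1}=O(\eta)$, (A.2) and the preceding steps give the first two claims of the lemma.

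In particular, $\bar\theta_\alpha$ is a $(k,\sigma)$-dip at every point of $\mathcal C$. The response $E$ is continuous on $\mathcal C$. By Lemma 3.1, it is negative where $\sigma=1-m^{-7}$ and exceeds $1/2$ where $\sigma=1+m^{-7}$. It therefore takes the value $E_\alpha\in(0,1/2)$ somewhere on $\mathcal C$. ∎
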